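# Approximating Positive Semidefinite Systems with Rank-One Solutions Is P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible system of $m$ equations $\langle A_i,X\rangle=b_i$, $X\succeq0$, with positive semidefinite $A_i$, can be satisfied up to a constant factor by a matrix of rank $O(\log m)$ (So et al., 2008). This fact guides the choice of rank in recent solvers designed for parallel hardware. We prove that such a matrix cannot be found in polylogarithmic parallel time with polynomial work unless $\mathsf P=\mathsf{NC}$.

For every fixed $\epsilon>0$, it is P-hard under NC reductions to distinguish systems with an exact rank-one solution from systems that no matrix of any rank satisfies within a factor $m^{1-\epsilon}$. A factor $O(m)$ is attainable in NC, so the exponent is optimal. The same threshold holds for covering semidefinite programs, which therefore have no width-independent parallel solver unless $\mathsf P=\mathsf{NC}$. We also show that, for every fixed $p\ne2$, $\ell_p$ regression is P-hard to approximate within some polynomial factor. The main tool is a new linear hash function with logarithmic key and output lengths, whose collisions have short nonadaptive certificates.

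**Keywords:** semidefinite programming, logarithmic rank reduction, parallel complexity, covering SDP, $\ell_p$ regression

## 1 Introduction

This paper concerns the semidefinite feasibility problem

$$
\text{find } X\in\mathbb S^n\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0, \tag{1}
$$

where $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)^\top$, each $A_i$ is positive semidefinite, and each $b_i$ is positive. We also consider the covering semidefinite program (SDP) with the same kind of data:

$$
\min_{y\ge0}\ \sum_{i=1}^m y_i\quad\text{s.t.}\quad\sum_{i=1}^m y_iA_i\succeq I. \tag{2}
$$

A feasible system (1) has an exact solution of rank at most $\sqrt{2m}$ (Barvinok, 1995; Pataki, 1998), which underlies the factorization $X=UU^\top$ of Burer and Monteiro (2003). So et al. (2008) showed that rank $O(\log m)$ suffices if each equation may be missed by a constant factor. The solver LoRADS of Han et al. (2024a) builds on this theorem. It starts at logarithmic rank and splits the factor in two, so that each iteration consists of linear solves. This design was later implemented on GPUs (Han et al., 2024b).

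These developments raise a basic question. Allowing a constant error reduces the rank exponentially. Does it also allow the solution to be found in few rounds of parallel linear algebra?

Several results suggest that it might. When all $A_i$ are diagonal, (1) and (2) can be approximated in polylogarithmic parallel time (Luby and Nisan, 1993; Young, 2001). The same is true of packing SDPs (Jain and Yao, 2011; Allen-Zhu et al., 2016; Peng et al., 2016). These algorithms are called *width-independent* because their iteration counts depend at most polylogarithmically on the magnitude of the data.

An extension to covering and mixed packing–covering SDPs was announced by Jambulapati et al. (2020), but its iteration bound was later withdrawn. Jambulapati et al. (2023) describe the extension as a key open problem. Regression is in a similar position: for $p\ne2$, the known methods for $\ell_p$ regression use polynomially many linear solves (Adil et al., 2019; Jambulapati et al., 2022).

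We make three contributions.

First, we determine the approximation exponent that parallel algorithms can attain for (1) and (2). A factor $O(m)$ is attainable, and for every fixed $\epsilon>0$ a factor $m^{1-\epsilon}$ is P-hard. For (1), this holds even when the system has a rank-one solution and only one constraint matrix is not diagonal. The open problem above thus has a negative answer unless $\mathsf P=\mathsf{NC}$.

Second, we obtain two dichotomies. The relative $\ell_p$ residual of a feasible system (1) can be reduced to any positive constant in NC when $p=1$. For each fixed $p>1$, it is P-hard to improve on the residual of $X=0$ by any constant factor. Similarly, least squares is in NC, while $\ell_p$ regression is P-hard to approximate for every other fixed $p\in[1,\infty]$.

Third, we construct the hash function on which the reduction rests. Its key and output have logarithmic length, and it carries certificates that a semidefinite constraint can check.

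The closest earlier work concerns linear programming. Exact linear programming is P-hard (Dobkin et al., 1979), even with nonnegative data (Trevisan and Xhafa, 1998), and so is approximation with data of arbitrary sign (Serna, 1991). These reductions give no constant-factor hardness for (1) or (2), whose diagonal cases can be approximated in NC.

We take the idea of following a computation through short algebraic fingerprints from work on interactive proofs and games (Fortnow and Lund, 1993; Feige and Kilian, 1997; Kalai et al., 2014) and on memory checking (Blum et al., 1994). Kalai et al. (2016) used this idea to prove hardness of approximating linear programs under reductions of quasi-polynomial size. Our reduction has polynomial size, uses only positive semidefinite constraint matrices, and gives the optimal exponent. Unlike oracle lower bounds (Diakonikolas and Guzmán, 2019), it applies to algorithms that read the whole input and solve arbitrary linear systems.

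Section 2 states the main results. Section 3 develops the hash function, and Section 4 gives the reduction. Section 5 concludes. All proofs are in Appendix A.

**Notations.** Logarithms are to base 2, $[T]=\{1,\dots,T\}$, and $\mathbf e_k$ is the $k$-th unit vector. We write $\mathbf 1$ for the all-ones vector and $1[\cdot]$ for an indicator. An NC algorithm is a uniform family of circuits of polynomial size and polylogarithmic depth. P-hardness refers to NC reductions from the circuit value problem (Ladner, 1975; Greenlaw et al., 1995). Approximating a value $v$ within a factor $K$ means returning a number in $[v,Kv]$. Implicit constants may depend on the fixed parameters $\epsilon$ and $p$.

## 2 Approximate Solutions and Their Parallel Complexity

### 2.1 What Can Be Done in Parallel

For $X\succeq0$, define the *distortion* and the *relative residual* by

$$
\operatorname{dis}(X)=\frac{\max_i\langle A_i,X\rangle/b_i}{\min_i\langle A_i,X\rangle/b_i},
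\qquad
\operatorname{res}_p(X)=\frac{\|\mathcal A(X)-b\|_p}{\|b\|_p}.
$$

The distortion is infinite if its denominator vanishes. The theorem of So et al. gives constant distortion at rank $O(\log m)$. The following upper bounds are simple consequences of known results.

**Proposition 1.** *Fix $\epsilon>0$ and suppose (1) is feasible. An NC algorithm finds $X\succeq0$ with $\operatorname{dis}(X)\le1+\epsilon m$, and another finds $X\succeq0$ with $\operatorname{res}_1(X)\le\epsilon$. If (2) is feasible, then $y=\mathbf 1/\lambda_{\min}(\sum_iA_i)$ is feasible and within a factor $m$ of optimal.*

### 2.2 The Hardness Theorem

Our main theorem shows that these bounds are essentially the limit of parallel computation.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. There is an NC algorithm that maps a Boolean circuit and its input to positive semidefinite matrices $A_0,A_1,\dots,A_m\in\mathbb S^n$ with the following properties.*

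1. *If the circuit outputs 0, then some $u\in\{0,\pm1\}^n$ satisfies $u^\top A_iu=1$ for $i=0,\dots,m$.*
2. *If the circuit outputs 1, then $A_0\preceq\sum_{i=1}^my_iA_i$ for some $y\ge0$ with $\|y\|_1\le m^{\epsilon-1}$.*

*Here $m$ is at least the size of the circuit, $n=m^{O(1)}$, and all entries are rationals with $O(\log m)$ bits. Moreover, $A_0=\mathbf e_1\mathbf e_1^\top$, the matrices $A_1,\dots,A_{m-1}$ are diagonal, and the algorithm also returns rational factorizations $A_i=B_i^\top B_i$.*

### 2.3 Consequences for SDP Solvers and Regression

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $p\in(1,\infty]$. There is $\delta=\delta(p)>0$ such that each of the following problems is P-hard, even when $n=m^{O(1)}$ and the entries have $O(\log m)$ bits.*

1. *Distinguish systems (1) with a rank-one solution from systems in which $\operatorname{dis}(X)>m^{1-\epsilon}$ for all $X\succeq0$.*
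2. *Distinguish systems (1) with a rank-one solution from systems in which $\operatorname{res}_p(X)>1-m^{-\delta}$ for all $X\succeq0$.*
3. *Approximate the value of (2) within a factor $m^{1-\epsilon}$.*

The quality of a candidate $UU^\top$ can be checked in NC. It is therefore also P-hard to find an approximate solution under the promise that a rank-one solution exists.

Unless $\mathsf P=\mathsf{NC}$, this rules out every method with polylogarithmically many iterations, each an NC computation on iterates of polynomial bit length. The conclusion does not depend on the rank, the preconditioner or the penalty rule. A randomized method of this kind would imply $\mathsf P\subseteq\mathsf{RNC}$. Part 3 extends to mixed packing–covering SDPs, which contain (2) as a special case.

Part 2 separates the primal stopping tests compared by Han et al. (2024a, Section 5.2). Those tests divide $\|\mathcal A(X)-b\|_2$ by $1+\|b\|_1$, $1+\|b\|_2$ or $1+\|b\|_\infty$. For feasible systems (1) and any fixed tolerance in $(0,1)$, the first test can be passed in NC. Passing either of the other two is P-hard.

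**Theorem 3.** *For every fixed $p\in[1,\infty]$ with $p\neq2$, there is $\delta>0$ such that the following problem is P-hard: given a rational matrix $B$ with $M$ rows and a rational vector $c$, approximate $\min_x\|Bx-c\|_p$ within a factor $M^\delta$.*

## 3 Certified Linear Hashing

The reduction replaces the memory of a computation by a hash value. Linear hash functions with logarithmic keys and polynomially small collision probability are well known (Naor and Naor, 1993). We need more than a small collision probability. Whenever an input collides, a few linear measurements of that input must reveal that the key is exceptional, and these measurements must be chosen without seeing most of the key.

### 3.1 Certificates for Collisions

**Definition 1.** Let $0<\xi\le\theta\le1/2$. A *hash* with key length $\kappa$ is a family of linear maps $H_\alpha:\mathbb F_2^T\to\mathbb F_2^{T'}$ indexed by $\alpha\in\{0,1\}^\kappa$. It is *$(\theta,\xi)$-certified* if, for every $k\in[T]$, there is a set $\Pi_k$ of at most $2^{\xi\kappa}$ *traces* with the properties below. Each trace is either a detection trace or a collision trace.

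**(C1)** For each key $\alpha$, a trace $\pi$ specifies a system $M_{\pi,\alpha}e=c_\pi$ of at most $2\kappa$ linear equations. For each $\alpha$, every $e$ with $e_k=1$ satisfies the system of exactly one $\pi\in\Pi_k$. We then say that $(\alpha,e)$ *follows* $\pi$.

**(C2)** A detection trace $\pi$ specifies an index $k'$ such that $(H_\alpha e)_{k'}=1$ whenever $(\alpha,e)$ follows $\pi$.

**(C3)** A collision trace $\pi$ specifies:

- a set $J\subseteq[\kappa]$, with complement $\bar J$, and an integer $d$ such that $|J|+d\le(\theta+\xi)\kappa$;
- linear maps $\Lambda_{\pi,\beta}:\mathbb F_2^T\to\mathbb F_2^d$, for $\beta\in\{0,1\}^J$;
- sets $\mathcal B_\pi(\ell)\subseteq\{0,1\}^{\bar J}$, for $\ell\in\mathbb F_2^d$, each of density at most $2^{-(\theta-\xi)\kappa}$.

These satisfy $\alpha_{\bar J}\in\mathcal B_\pi(\Lambda_{\pi,\alpha_J}e)$ whenever $(\alpha,e)$ follows $\pi$.

In the reduction, $2^{|J|+d}$ controls the number of constraints, and the density of $\mathcal B_\pi$ controls the gap. The optimal exponent comes from making $\xi/\theta$ small.

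Certification is preserved when $\xi$ is increased or further linear output bits are appended. The identity map is certified for every key length, with one detection trace and no equations for each $k$.

### 3.2 Composition with Retries

Hashes are usually composed in series, as in Wegman and Carter (1981). The key lengths then add, while the collision bound is no better than that of a single stage. We avoid this loss by allowing a stage to be retried.

Let $H^1,\dots,H^s$ be hashes with key lengths $\kappa_1,\dots,\kappa_s$, where the output space of each is the input space of the next. Put $\Sigma=\sum_i\kappa_i$, and let $P\ge\Sigma$ be an integer. A *schedule* is a tuple $(r_1,\dots,r_s)$ of positive integers with $\sum_ir_i\kappa_i\le P$.

A schedule cuts an initial part of a key $\alpha\in\{0,1\}^P$ into $r_1$ consecutive segments of length $\kappa_1$, then $r_2$ segments of length $\kappa_2$, and so on. Let $\beta_i$ be the last segment in the $i$-th group. The *retry composition with key length $P$* outputs

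$$
H^s_{\beta_s}\cdots H^1_{\beta_1}e
$$

for every schedule, concatenated in a fixed order.

**Lemma 1.** *Suppose every $H^i$ is $(\theta,\xi)$-certified and $\xi+\Sigma/P\le\theta$. Then the retry composition is $(\theta,\xi+\Sigma/P)$-certified. Its output is at most $\binom{\lfloor P/\min_i\kappa_i\rfloor}{s}$ times as long as that of $H^s$.*

### 3.3 Logarithmic Keys and Outputs

The basic compression step applies a tensor product of triangular maps and keeps the coordinates of low weight. This pattern is borrowed from Reed–Muller and polar codes (Arıkan, 2009). Here the factors depend on the key.

**Lemma 2.** *Let $c\ge17$ be an integer, $\theta=1/(8(c+1))$ and $\xi=17\theta/c$. There are constants $\eta\in(0,1/4]$ and $C_0$, depending only on $c$, with the following property. For all $h\ge1/\eta$ and all integers $\kappa\ge C_0h$ and $T\le\kappa2^h$, there is a $(\theta,\xi)$-certified hash on $T$ bits with key length $\kappa$ and at most $\kappa2^{(1-2\eta)h}$ output bits.*

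We apply the two lemmas in two phases. The first phase compresses the input to polylogarithmic length. The second nests retry compositions, with summable losses, until the output is only a constant times as long as the key.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there are constants $\theta\in(0,1/2]$ and $C$ with the following property. For all integers $T\ge2$ and $\kappa\ge C\log T$, there is a $(\theta,\epsilon\theta)$-certified hash on $T$ bits with key length $\kappa$ and $O(\kappa)$ output bits. Its traces, the sets $J$, and the matrices $H_\alpha$, $M_{\pi,\alpha}$, $\Lambda_{\pi,\beta}$ can be listed by uniform circuits of size $2^{O(\kappa)}$ and depth $\kappa^{O(1)}$.*

## 4 From Circuits to Semidefinite Programs

### 4.1 Reversible Programs

A *program* on $T$ bits is a sequence of maps $F_1,\dots,F_R$ on $\mathbb F_2^T$ of the form

$$
F_j(w)=w+G_j(w_{k_j},w_{l_j})\,\mathbf e_{o_j},\qquad o_j\notin\{k_j,l_j\},
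$$

where $G_j$ is a Boolean function of two bits. Its trajectory is $w^0=0$, $w^j=F_j(w^{j-1})$. We require $w^R\in\{0,\mathbf e_1\}$. To *decide* the program is to determine which case holds.

The circuit value problem reduces to this one by the construction of Bennett (1973). Write the value of each gate into its own bit, copy the output into bit 1, and then undo the first part in reverse order. The resulting program has $2\le T\le R$, and $R$ is linear in the size of the circuit.

### 4.2 The Constraint Matrices

Take the hash from Theorem 4 and append the first input bit to its output, so that $H_\alpha\mathbf e_1\ne0$ for every $\alpha$. Put $\lambda=\lfloor(1-\epsilon)\theta\kappa\rfloor$.

A *type* is a tuple $\nu=(j,\sigma,\rho,\pi)$ with $j\in[R]$, $\sigma\in\{0,1\}$ and $\rho\in\mathbb F_2^2\setminus\{0\}$. Its last component $\pi$ is a collision trace, taken from $\Pi_{k_j}$ if $\rho_1=1$ and from $\Pi_{l_j}$ otherwise. For each type and key, define the linear map

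$$
Z_{\nu,\alpha}x=\big(x_{k_j},\,x_{l_j},\,H_\alpha x,\,M_{\pi,\alpha}x\big).
$$

The vector $u$ has the following real coordinates:

- two scalars $\tau$ and $\tau'$, where $\tau$ is the first coordinate;
- a value $\phi_{j,\alpha}(z)$ for each $0\le j\le R$, each key $\alpha$, and each $z$ in the output space of the hash;
- a value $f_\nu(\alpha,\ell,z)$ for each type $\nu$, each key $\alpha$, each $\ell\in\mathbb F_2^d$, and each $z$ in the codomain of $Z_{\nu,\alpha}$.

For $j\in[R]$ and each key $\alpha$, define a function of $w\in\mathbb F_2^T$ by

$$
\Psi_{j,\alpha}(w)=\phi_{j-1,\alpha}(H_\alpha w)-\phi_{j,\alpha}(H_\alpha F_j(w))
-\sum_{\nu=(j,\sigma,\rho,\pi)}f_\nu\big(\alpha,\ \Lambda_{\pi,\alpha_J}F_j^\sigma(w),\ Z_{\nu,\alpha}F_j^\sigma(w)\big), \tag{3}
$$

where $F_j^0$ is the identity and $F_j^1=F_j$.

Each term in (3) depends on $w$ through only $O(\kappa)$ linear forms over $\mathbb F_2$. Its Fourier expansion is supported on their span, which has size $2^{O(\kappa)}$. The identity $\Psi_{j,\alpha}\equiv0$ is therefore a system of only $2^{O(\kappa)}$ linear equations in $u$.

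Let $Eu$ list the Fourier coefficients of all the $\Psi_{j,\alpha}$ on these supports, together with

$$
\phi_{0,\alpha}(0)-\tau\qquad\text{and}\qquad\phi_{R,\alpha}(H_\alpha\mathbf e_1)\qquad\text{for all }\alpha. \tag{4}
$$

Let $W$ be the least power of two that is at least the number of rows of $E$.

We specify the matrices by their quadratic forms. The first is $u^\top A_0u=\tau^2$. For each type $\nu$, each $\beta\in\{0,1\}^J$ and each $\ell\in\mathbb F_2^d$, there is a diagonal matrix given by

$$
u^\top A_{\nu,\beta,\ell}\,u=2^{\lambda+|J|-\kappa}\sum_{\alpha:\,\alpha_J=\beta}\ \sum_z f_\nu(\alpha,\ell,z)^2. \tag{5}
$$

These are $A_1,\dots,A_{m-1}$. The last matrix is given by

$$
u^\top A_mu=\tau'^2+2^\lambda W\,\|Eu\|_2^2. \tag{6}
$$

**Proposition 2.** *Let $Q=2^{\theta\kappa}$. Then $m\le7RQ^{1+2\epsilon}$, and the following statements hold.*

1. *If $w^R=0$, then some $u$ with entries in $\{0,\pm1\}$ satisfies $u^\top A_iu=1$ for $i=0,\dots,m$.*
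2. *If $w^R=\mathbf e_1$, then $A_0\preceq\sum_{i=1}^m y_iA_i$ for some $y\ge0$ with $\|y\|_1\le98R^2Q^{3\epsilon-1}$.*

### 4.3 The Cost of Constant Distortion

Theorem 1 follows by taking $Q$ to be a large power of $R$. Taking $Q$ close to $R^2$ instead measures how much sequential computation fits into $m$ constraints.

**Corollary 1.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Deciding programs with $R$ gates on at most $R^\delta$ bits reduces in NC to distinguishing systems (1) with a rank-one solution from systems in which every $X\succeq0$ has distortion greater than 2. The systems have $O(R^{3+\epsilon})$ constraints.*

Suppose a solver with polynomial work reached distortion 2 in depth $m^\gamma$, up to polylogarithmic factors, for some $\gamma<1/3$. Then, for some $\delta>0$, all such programs could be decided with polynomial work in depth $R^{1-\Omega(1)}$.

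## 5 Conclusion

Allowing a constant error reduces the rank needed for (1) to $O(\log m)$, but the problem remains P-hard. Unless $\mathsf P=\mathsf{NC}$, NC algorithms cannot improve on the exponent in the elementary factor $m$ for either (1) or (2). Under the same assumption, least squares is the only $\ell_p$ regression problem that they can approximate within a constant.

These are worst-case results. In our instances $n$ is a large polynomial in $m$, and the theorems do not limit solvers on structured families such as MaxCut or random matrix completion. They show that a polylogarithmic iteration bound for such a family must use more than positivity and low rank. We have not determined the optimal exponent in Theorem 3, or the optimal exponent for (1) as a function of $n$.

## Appendix A Complete Proofs

### A.1 Proof of Proposition 1

Jain and Yao (2011) prove the following. For positive semidefinite $C,A_1,\dots,A_m$, a vector $b\ge0$ and fixed $\epsilon>0$, an NC algorithm finds a feasible point of

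$$
\min\{\langle C,X\rangle:\ \mathcal A(X)\ge b,\ X\succeq0\}
$$

whose value is within a factor $1+\epsilon$ of the optimum.

Take $C=\sum_iA_i/b_i$. Since (1) is feasible, the optimum is $m$. The ratios $\langle A_i,X\rangle/b_i$ are at least 1 and sum to at most $(1+\epsilon)m$, so each is at most $1+\epsilon m$.

Now take $C=\sum_iA_i$. The optimum is $\|b\|_1$, and

$$
\|\mathcal A(X)-b\|_1=\langle C,X\rangle-\|b\|_1\le\epsilon\|b\|_1.
$$

Finally, an optimal $y^*$ for (2) satisfies $I\preceq\|y^*\|_1\sum_iA_i$. Hence $m/\lambda_{\min}(\sum_iA_i)\le m\|y^*\|_1$. ∎

### A.2 Proof of Lemma 1

Given a key $\alpha$ and a vector $e$ with $e_k=1$, run the following procedure. It maintains a stage $i$, the vector $x=H^{i-1}_{\beta_{i-1}}\cdots H^1_{\beta_1}e$, and a pointer to a bit of $x$ that equals 1. Initially $i=1$, $x=e$, and the pointer is $k$.

Read the next $\kappa_i$ bits of $\alpha$ and call them $\gamma$. Among the traces of $H^i$ for the current pointer, find the one that $(\gamma,x)$ follows.

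- If it is a detection trace, *keep* the segment. Set $\beta_i=\gamma$, move the pointer as in (C2), and advance to stage $i+1$.
- If it is a collision trace, *discard* the segment and remain at stage $i$.

Stop when stage $s$ is completed or the next segment does not fit in $\alpha$. The traces of the composition are the sequences of stage traces allowed by these rules. Such a sequence determines the positions of all segments and pointers, independently of $\alpha$ and $e$.

**The count and (C1).** An attempt uses $\kappa_i$ key bits and has at most $2^{\xi\kappa_i}$ outcomes. By induction on the number of unread bits, there are at most $2^{\xi P}$ traces.

The system of a trace consists of the systems of its stage traces, each applied to the corresponding vector $x$. It is linear in $e$ and has at most $2P$ equations. Two distinct traces first differ at an attempt with the same segment, vector and pointer. Property (C1) for that stage shows that their systems cannot both hold. The procedure always produces one trace whose system holds.

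**(C2).** If stage $s$ is completed, the numbers of attempts form a schedule. The final pointer identifies a nonzero bit in the output for that schedule. We declare this a detection trace.

**(C3).** Otherwise the procedure stops at some stage $i$ after reading more than $P-\kappa_i$ bits. The kept segments have total length $\sum_{j<i}\kappa_j$, so the discarded segments have total length greater than $P-\Sigma$.

Let $J$ consist of all kept segments and the sets $J$ of the collision traces inside the discarded segments. Let $\Lambda$ concatenate the maps $\Lambda$ of those collision traces, each applied to the corresponding $x$. Each $x$ depends on the key only through kept segments. Hence $\Lambda$ depends only on $\alpha_J$, and

$$
|J|+d\le\Sigma+(\theta+\xi)P.
$$

Let $\mathcal B(\ell)$ be the product of the corresponding sets for the discarded segments, with no restriction on unread bits. These segments are disjoint, so its density is at most

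$$
2^{-(\theta-\xi)(P-\Sigma)}\le2^{-(\theta-\xi-\Sigma/P)P}.
$$

**Output length.** A schedule is determined by the positions of its $s$ kept segments among at most $\lfloor P/\min_i\kappa_i\rfloor$ attempts. ∎

### A.3 Proof of Lemma 2

Define the constants

$$
a=c^2,\quad D=a+c,\quad L=8(c+1)=1/\theta,\quad g=\lceil L\log D\rceil,\quad \eta=\frac1{4g},
$$

and the parameters

$$
q=\lfloor h/g\rfloor\ge4,\qquad s=Lq,\qquad v=\Big\lfloor\frac{\kappa}{sa}\Big\rfloor.
$$

Choose $C_0$ so large that $\kappa\ge C_0h$ implies

$$
v\ge1,\qquad Dv\le2^{\xi av},\qquad aq(1+\log c)\le\xi\kappa. \tag{7}
$$

Identify the field $\mathbb F=\mathbb F_{2^v}$ linearly with $\mathbb F_2^v$.

**The hash.** For $t\in\mathbb F^a$, define an invertible linear map on $\mathbb F^a\times\mathbb F^c=\mathbb F^D$ by

$$
S_t(x,y)=\Big(\big(x_i+\textstyle\sum_{j=1}^cy_jt_i^{\,j}\big)_{i\in[a]},\ y\Big).
$$

Call the first $a$ coordinates *plain* and the last $c$ coordinates *starred*. The $i$-th plain row of $S_t$ depends only on $t_i$. The starred rows do not depend on $t$.

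Read $t^1,\dots,t^s\in\mathbb F^a$ from the first $sav$ bits of the key. Pad the input with zeros and split it into blocks of $vD^s$ bits. View each block as an array over $\mathbb F$ indexed by $[D]^s$, and apply $S_{t^1}\otimes\cdots\otimes S_{t^s}$ to it. Output the entries whose index has fewer than $q$ starred coordinates.

The number of starred coordinates in a uniformly random index is binomial with mean $s/(c+1)=8q$. By the Chernoff bound, at most a fraction $e^{-q}\le2^{-q}$ of the entries are output. Since $vD^s\le\kappa2^{gq}\le\kappa2^h$, the output length is at most

$$
2^{-q}(T+vD^s)\le\kappa2^{h-q+1}\le\kappa2^{h-h/g+2}\le\kappa2^{(1-2\eta)h}.
$$

The last inequality uses $h\ge4g$.

**The traces.** Suppose $e_k=1$, and work in the block containing bit $k$. Apply the maps $S_{t^r}$ along the axes $r=1,\dots,s$ in turn, maintaining a pointer to a nonzero bit.

At step $r$, let $(x,y)$ be the fiber of the current array along axis $r$ through the pointer. This fiber is nonzero, so $S_{t^r}(x,y)$ is nonzero. Move the pointer to the first nonzero bit of $S_{t^r}(x,y)$, scanning the plain coordinates first. Let $\omega_r\in[D]$ be the coordinate containing that bit.

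A trace is the sequence of the $s$ chosen bit positions. By (7), there are $(Dv)^s\le2^{\xi\kappa}$ traces. Each choice asserts that certain bits are 0 and the next bit is 1. A trace is therefore described by at most $sDv\le2\kappa$ linear equations in $e$, and (C1) holds.

The final pointer lies in the entry indexed by $(\omega_1,\dots,\omega_s)$. If fewer than $q$ of these coordinates are starred, that entry is output, and the trace is a detection trace.

**The collision certificate.** Otherwise, let $\Lambda e$ list the fibers $(x,y)$ at the first $q$ steps for which $\omega_r$ is starred. Let $J$ consist of the bits of the symbols $t^r_{\omega_r}$, over all steps for which $\omega_r$ is plain.

The fiber at step $r$ is computed from the input using only row $\omega_{r'}$ of $S_{t^{r'}}$ for each $r'<r$. Thus $\Lambda$ depends only on $\alpha_J$. Since $qv\le\theta\kappa/a$,

$$
|J|+d\le sv+qDv\le\theta\kappa\,\frac{L+D}{a}=\theta\kappa\Big(1+\frac{9c+8}{c^2}\Big)\le(\theta+\xi)\kappa.
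$$

At a starred step $r$, all plain coordinates of $S_{t^r}(x,y)$ vanish and $y\neq0$. Each $t^r_i$ is then a root of the nonzero polynomial $x_i+\sum_jy_jt^j$, which has at most $c$ roots. None of these key symbols meets $J$.

Define $\mathcal B(\ell)$ by these root conditions for the $q$ fibers listed in $\ell$. Let it be empty if one of those fibers has $y=0$. Its density is at most $(c/2^v)^{aq}$, and (7) gives

$$
aq(v-\log c)\ge\theta\kappa-aq(1+\log c)\ge(\theta-\xi)\kappa.
$$

This proves (C3). ∎

### A.4 Proof of Theorem 4

Choose an integer $c\ge51/\epsilon$, and take $\theta,\xi,\eta,C_0$ from Lemma 2. Then $3\xi\le\epsilon\theta$. Let $P$ be the largest power of two that is at most $\xi\kappa/2$. By increasing $C$, we may assume that $P/\log T$, and hence $P$, exceeds any required constant depending on $c$.

**Phase I.** Put $h=\lceil\log T\rceil+1/\eta$ and $h_i=(1-\eta)^ih$. Let $s$ be the least index with $h_s<1/\eta$, so that $1\le s=O(\log h)$. For $0\le i\le s$, set

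$$
\kappa_i=\Big\lceil\frac{\xi P}{4}\Big(\eta(1-\eta)^i+\frac1s\Big)\Big\rceil.
$$

Then

$$
\kappa_i\ge C_0h_i,\qquad\kappa_i\le2\kappa_{i+1},\qquad\sum_{i<s}\kappa_i\le\frac{\xi P}2+s\le\xi P.
$$

For $i<s$, Lemma 2 gives a hash with key length $\kappa_i$ on any input length up to $\kappa_i2^{h_i}$. Since $\eta h_i\ge1$, its output length is at most

$$
\kappa_i2^{-\eta h_i}2^{h_{i+1}}\le\kappa_{i+1}2^{h_{i+1}}.
$$

Also $T\le\kappa_02^{h_0}$, so these $s$ hashes can be applied in sequence.

By Lemma 1, their retry composition with key length $P$ is $(\theta,2\xi)$-certified. Since $P/\min_i\kappa_i\le4s/\xi$, its output length $T_1$ satisfies

$$
T_1\le2^{4s/\xi}\,\kappa_s\,2^{1/\eta}\le P^{C_1}
$$

for a constant $C_1$ depending only on $c$.

**Phase II.** We now redefine the sequences $h_i$ and $\kappa_i$. Choose an integer constant $h_0\ge2/(\eta\xi)$ such that $x\le2^{\eta x}$ for all $x\ge h_0$. Put $h_i=(1-\eta)^{-i}h_0$, and let $I$ be the least index with $h_I\ge C_1\log P$. Let $N_i$ be the least power of two that is at least $h_i$, and set

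$$
\kappa_0=P,\qquad\kappa_i=\kappa_{i-1}/N_i\quad(1\le i\le I).
$$

We have $I=O(\log\log P)$ and $N_i=O(\log P)$, so $\prod_iN_i=P^{o(1)}$. For large $P$, each $\kappa_i$ is therefore an integer with $\kappa_i\ge\sqrt P\ge C_0h_i$.

By downward induction on $i$, we construct a hash $H^{(i)}$ on $T_1$ bits with key length $\kappa_i$ and at most $\kappa_i2^{h_i}$ output bits. It will be $(\theta,\xi_i)$-certified, where

$$
\xi_i=\xi+\sum_{i<j\le I}\frac2{N_j}\le\xi+\frac{2}{\eta h_0}\le2\xi.
$$

For $i=I$, take the identity. Given $H^{(i)}$, follow it by the hash of Lemma 2 with parameters $h_i$ and $\kappa_i$. Let $H^{(i-1)}$ be the retry composition of these two hashes with key length $\kappa_{i-1}=N_i\kappa_i$. By Lemma 1 it is $(\theta,\xi_i+2/N_i)$-certified. Its output length is at most

$$
\binom{N_i}2\kappa_i2^{(1-2\eta)h_i}
\le\kappa_{i-1}\,\frac{N_i}{2}\,2^{-\eta h_i}\,2^{h_{i-1}}
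\le\kappa_{i-1}2^{h_{i-1}},
$$

because $N_i/2\le h_i\le2^{\eta h_i}$. This completes the induction.

**Combining the phases.** Take the retry composition of the Phase I hash and $H^{(0)}$ with key length $\kappa$. Since $2P\le\xi\kappa$, it is $(\theta,3\xi)$-certified. Since $\kappa/P<4/\xi$, it has at most $(4/\xi)^2P2^{h_0}=O(\kappa)$ output bits.

**Effectivity.** All keys, schedules and traces can be enumerated in parallel, since there are $2^{O(\kappa)}$ of them, each described by $O(\kappa)$ bits. The fields have at most $2^\kappa$ elements and can be constructed by exhaustive search.

Every matrix has $2^{O(\kappa)}$ entries. At each level of the construction, it is obtained from lower-level matrices by selecting rows, concatenating, and taking products of at most $\kappa+1$ factors. There are $I+O(1)$ levels. This gives circuits of size $2^{O(\kappa)}$ and depth $\kappa^{O(1)}$. ∎

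### A.5 Proof of Proposition 2

Let $N$ be the number of types. Then $N\le6RQ^\epsilon$, so $N+1\le7RQ^\epsilon$. Each type contributes at most $Q^{1+\epsilon}$ matrices of the form (5). Hence $m\le7RQ^{1+2\epsilon}$.

**The case $w^R=0$.** For each collision trace, $|J|+\lambda\le2\theta\kappa\le\kappa$. We may therefore enlarge each $\mathcal B_\pi(\ell)$ to a set $\mathcal B'_\pi(\ell)$ with exactly $2^{\kappa-|J|-\lambda}$ elements.

Set $\tau=\tau'=1$ and $\phi_{j,\alpha}(z)=1[z=H_\alpha w^j]$. For $\nu=(j,\sigma,\rho,\pi)$, write $x_\nu=w^{j-1+\sigma}$ and set

$$
f_\nu(\alpha,\ell,z)=(-1)^\sigma\;1\big[z=Z_{\nu,\alpha}x_\nu+(\rho,0,c_\pi)\big]\;
1\big[\alpha_{\bar J}\in\mathcal B'_\pi(\ell+\Lambda_{\pi,\alpha_J}x_\nu)\big]. \tag{8}
$$

Fix $\nu$, $\beta$ and $\ell$. Exactly $2^{\kappa-|J|-\lambda}$ keys with $\alpha_J=\beta$ satisfy the second condition in (8). For each of them, exactly one $z$ satisfies the first. Thus every form (5) equals 1.

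It remains to show that $Eu=0$. The expressions (4) vanish because $w^0=w^R=0$ and $H_\alpha\mathbf e_1\ne0$.

Fix $j$, $\alpha$ and an arbitrary $w\in\mathbb F_2^T$. For $\sigma=0,1$, put

$$
e^\sigma=F_j^\sigma(w)+w^{j-1+\sigma}.
$$

The vectors $e^0$ and $e^1$ agree at positions $k_j$ and $l_j$. If both of these bits are zero, then $G_j$ takes the same value on $w$ and on $w^{j-1}$, so $e^0=e^1$. Consequently,

$$
1[H_\alpha e^0=0]-1[H_\alpha e^1=0]
=\sum_{\sigma}(-1)^\sigma\sum_{\rho\ne0}1\big[(e^\sigma_{k_j},e^\sigma_{l_j})=\rho,\ H_\alpha e^\sigma=0\big]. \tag{9}
$$

Suppose the condition in a term on the right holds. By (C1), the pair $(\alpha,e^\sigma)$ follows exactly one trace for the position selected by $\rho$. By (C2), this is a collision trace. The right side of (9) therefore equals

$$
\sum_{\nu=(j,\sigma,\rho,\pi)}(-1)^\sigma\,1\big[Z_{\nu,\alpha}e^\sigma=(\rho,0,c_\pi)\big]. \tag{10}
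$$

Now evaluate (8) at the arguments appearing in (3). Its first condition becomes the condition in (10). Its second becomes $\alpha_{\bar J}\in\mathcal B'_\pi(\Lambda_{\pi,\alpha_J}e^\sigma)$, which follows from the first by (C3).

Thus (10) is the sum in (3), while the left side of (9) is the difference of the two $\phi$ terms. Hence $\Psi_{j,\alpha}\equiv0$, so $Eu=0$ and the form (6) equals 1.

**The case $w^R=\mathbf e_1$.** Let $u$ be any real vector. With $x_\nu$ as above, write

$$
f^*_\nu(\alpha)=f_\nu(\alpha,\ \Lambda_{\pi,\alpha_J}x_\nu,\ Z_{\nu,\alpha}x_\nu).
$$

Summing (3) along the trajectory gives

$$
\sum_{j=1}^R\Psi_{j,\alpha}(w^{j-1})=\phi_{0,\alpha}(0)-\phi_{R,\alpha}(H_\alpha\mathbf e_1)-\sum_\nu f^*_\nu(\alpha).
$$

A function is bounded pointwise by the sum of the absolute values of its Fourier coefficients. Together with (4), this shows that, for every $\alpha$,

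$$
|\tau|\le\sum_\nu|f_\nu^*(\alpha)|+\|Eu\|_1.
$$

Apply the Cauchy–Schwarz inequality and average over a uniform key:

$$
\tau^2\le(N+1)\Big(\sum_\nu\mathbb E_\alpha f^*_\nu(\alpha)^2+W\|Eu\|_2^2\Big).
$$

The vector $\ell_\nu(\beta)=\Lambda_{\pi,\beta}x_\nu$ is the same for all keys with $\alpha_J=\beta$. The values $f_\nu^*(\alpha)$ for these keys are therefore distinct coordinates in a single form (5), and

$$
\mathbb E_\alpha f^*_\nu(\alpha)^2\le2^{-\lambda}\,\mathbb E_\beta\ u^\top A_{\nu,\beta,\ell_\nu(\beta)}u.
$$

Since $u$ was arbitrary, we conclude from (6) that

$$
A_0\preceq(N+1)2^{-\lambda}\Big(\sum_\nu\mathbb E_\beta A_{\nu,\beta,\ell_\nu(\beta)}+A_m\Big).
$$

The coefficients are nonnegative. Since $2^{-\lambda}\le2Q^{\epsilon-1}$, they sum to

$$
(N+1)^22^{-\lambda}\le98R^2Q^{3\epsilon-1}.\qquad∎
$$

### A.6 Proofs of Theorem 1 and Corollary 1

Convert the circuit to a program as in Section 4.1. Apply Proposition 2 with a rational $\epsilon'\in(0,\epsilon/7]$. Let $\kappa$ be the least integer such that $\kappa\ge C\log T$ and $Q^{\epsilon'}\ge98R^2$. Then $\kappa=O(\log R)$.

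If $m<R$, insert copies of $A_0$ among the diagonal matrices until $m=R$. In either case $m\le Q^{1+3\epsilon'}$. When the circuit outputs 1, we obtain

$$
\|y\|_1\le Q^{4\epsilon'-1}\le m^{-(1-4\epsilon')/(1+3\epsilon')}\le m^{7\epsilon'-1}\le m^{\epsilon-1}.
$$

The dimension $n$ and the number of rows of $E$ are at most $R2^{O(\kappa)}=m^{O(1)}$. To compute $E$, split each term of (3) according to the value of $(w_{k_j},w_{l_j})$. The coefficient of each coordinate of $u$ then becomes a signed sum of indicators of affine systems. A system with $r=O(\kappa)$ equations has the expansion

$$
1[Lw=z]=2^{-r}\sum_{\gamma\in\mathbb F_2^r}(-1)^{\gamma\cdot(Lw+z)}.
$$

Collecting equal characters gives $E$ in NC, with dyadic entries of $O(\log R)$ bits.

Every quadratic form in Section 4.2 is a sum of squares of rational linear forms, weighted by powers of two. Each power of two is a sum of at most two rational squares, which gives the factors $B_i$. This proves Theorem 1.

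For Corollary 1, take $\epsilon'$ small and let $\kappa$ be the least integer with $Q^{1-3\epsilon'}\ge200R^2$. Then $\kappa\ge2\log R\ge C\log T$ whenever $T\le R^{2/C}$, so Proposition 2 applies. It gives $m=O(R^{3+O(\epsilon')})$, with an absolute constant in the exponent.

Use the matrices $A_0,\dots,A_m$ and $b=\mathbf 1$. If $w^R=0$, the system has a rank-one solution. If $w^R=\mathbf e_1$, then $\|y\|_1<1/2$, so every $X\succeq0$ has distortion greater than 2. ∎

### A.7 Proof of Theorem 2

By padding the circuit, we may assume that $m$ is large. For $X\succeq0$, write $x_i=\langle A_i,X\rangle$ and $x=(x_1,\dots,x_m)$. If the circuit outputs 1, Theorem 1 with parameter $\epsilon'$ gives

$$
x_0\le m^{\epsilon'-1}\|x\|_\infty. \tag{11}
$$

**Part 1.** Take $\epsilon'=\epsilon/2$, the matrices $A_0,\dots,A_m$, and $b=\mathbf 1$. If the circuit outputs 0, then $uu^\top$ is a solution. Otherwise (11) shows that every distortion is at least $m^{1-\epsilon/2}>(m+1)^{1-\epsilon}$.

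**Part 2.** Choose a rational $\gamma$ with $0<\gamma\le(1-1/p)/4$, and take $\epsilon'=2\gamma$. Let $K=\lfloor m^\gamma\rfloor$. Use the matrices $A_1,\dots,A_m$ together with $Km$ copies of $A_0$, and let $b=\mathbf 1$. If the circuit outputs 0, then $uu^\top$ is again a solution.

Otherwise (11) gives $x_0\le K^{-2}m^{-1/p}\|x\|_p$. If $x_0\le3/K$, the copies of $A_0$ show that

$$
\operatorname{res}_p(X)\ge\Big(\frac K{K+1}\Big)^{1/p}\Big(1-\frac3K\Big)\ge1-\frac4K.
$$

If $x_0>3/K$, then $m^{-1/p}\|x\|_p\ge3K$, and the other constraints show that

$$
\operatorname{res}_p(X)\ge(K+1)^{-1/p}(3K-1)\ge1.
$$

There are $(K+1)m\le m^2$ constraints, so $\delta=\gamma/3$ suffices.

**Part 3.** Take $\epsilon'=\epsilon/2$. Put $A_{m+1}=I/n$ and $S=\operatorname{diag}(1,nm,\dots,nm)$. Consider (2) with the matrices $SA_iS$ for $1\le i\le m+1$. Its constraint is equivalent to

$$
\sum_{i=1}^{m+1}y_iA_i\succeq S^{-2}.
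$$

If the circuit outputs 0, evaluating both sides at $u$ gives $\sum_iy_i\ge u^\top S^{-2}u\ge1$.

If it outputs 1, we use $S^{-2}\preceq A_0+(nm^2)^{-1}A_{m+1}$ to see that the value is at most $2m^{\epsilon/2-1}$. The ratio between the two cases exceeds $(m+1)^{1-\epsilon}$. ∎

### A.8 Proof of Theorem 3

**The case $p>2$.** Apply Theorem 1 with $0<\epsilon<1-2/p$. Pad the matrices $B_i$ with zero rows so that they all have $r$ rows.

Let $\mathcal S\subseteq\{\pm1\}^r$ be a multiset whose uniform distribution has unbiased, four-wise independent coordinates. Such a multiset of size $r^{O(1)}$ can be constructed in NC (Alon et al., 1986). Define $\mathcal P:\mathbb R^{\mathcal S}\to\mathbb R^r$ by

$$
\mathcal Pz=\mathbb E_{\sigma\in\mathcal S}\,[z(\sigma)\,\sigma].
$$

We need two properties of this map. First, Bessel's inequality and $p>2$ give

$$
\|\mathcal Pz\|_2\le|\mathcal S|^{-1/2}\|z\|_2\le|\mathcal S|^{-1/p}\|z\|_p. \tag{12}
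$$

Second, every Euclidean unit vector equals $\mathcal Pz$ for some $z$ with $\|z\|_\infty\le\sqrt3$. This is the fourth moment argument of Berger (1997). We have $\mathbb E\langle\sigma,x\rangle^2=\|x\|_2^2$ and $\mathbb E\langle\sigma,x\rangle^4\le3\|x\|_2^4$, so Hölder's inequality gives

$$
\sq�rt3\,\mathbb E|\langle\sigma,x\rangle|\ge\|x\|_2.
$$

The left side is the support function of the compact convex set $\{\mathcal Pz:\|z\|_\infty\le\sqrt3\}$. That set therefore contains the unit ball.

Put $M=1+m|\mathcal S|=m^{O(1)}$, and consider the affine subspace

$$
\mathcal Z=\big\{(1,z_1,\dots,z_m)\in\mathbb R^M:\ \text{there is }u\text{ with }u_1=1\text{ and }B_iu=\mathcal Pz_i\text{ for all }i\in[m]\big\}.
$$

It is nonempty because $\mathcal P$ is surjective. Rational linear algebra in NC (Borodin et al., 1982) expresses it as $\{Bx-c\}$, so minimizing $\|z\|_p$ over $\mathcal Z$ is a regression problem with $M$ rows.

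If the circuit outputs 0, take $u$ from Theorem 1, with its sign chosen so that $u_1=1$. Each $B_iu$ is a unit vector, so the minimum is at most $\sqrt3\,M^{1/p}$.

If the circuit outputs 1, every $u$ with $u_1=1$ has $\|B_iu\|_2\ge m^{(1-\epsilon)/2}$ for some $i\in[m]$. By (12), the minimum is at least

$$
|\mathcal S|^{1/p}m^{(1-\epsilon)/2}\ge M^{1/p}(2m)^{-1/p}m^{(1-\epsilon)/2}.
$$

Since $(1-\epsilon)/2>1/p$, the ratio between the two cases exceeds $M^\delta$ for some $\delta>0$ and all large $m$.

**The case $1\le p<2$.** Construct $\mathcal Z$ for the conjugate exponent $p'>2$. Since $0\notin\mathcal Z$, the affine subspace

$$
\mathcal Z^*=\{y:\ \langle y,z\rangle=1\text{ for all }z\in\mathcal Z\}
$$

is nonempty, and it too can be parametrized in NC. Hölder's inequality and the separating hyperplane theorem give

$$
\min_{y\in\mathcal Z^*}\|y\|_p=\Big(\min_{z\in\mathcal Z}\|z\|_{p'}\Big)^{-1}.
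$$

The same gap therefore holds for $p$. ∎
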